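\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\imo}{\ensuremath{\mathtt{IMO}^3}}
\newcommand{\slab}{\ensuremath{\mathtt{SLAB}}}
\newcommand{\fit}{\ensuremath{\mathtt{Fit}}}
\newcommand{\vacc}{v_{\mathrm{acc}}}
\newcommand{\vrej}{v_{\mathrm{rej}}}

\title{\slab: Minimax Optimal Interactive Multi-Objective\\ Off-Policy Optimization}
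\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who balances $d$ objectives can often say whether a policy is acceptable without being able to write down her utility. \citet{wang22} learn a near-optimal policy from such answers and from logged data. Their regret bound depends on the smallest slope of the logistic response, which decays exponentially with the scale of the utility. Later bounds for logistic bandits still depend on the slope at the optimal policy. We show that, because policies can be mixed, the problem is governed by the \emph{largest} slope $c_{\max}$. Our algorithm \slab{} has simple regret $O(\rho d/\sqrt{c_{\max}T})$ after $T$ answers, plus an off-policy error. Here $\rho$ is an explicit factor that is at most linear in the utility range $B$. The bound applies once $T\gtrsim d^2\log(2+B)/c_\nu$, where $c_\nu$ is the variance of the answer to a policy drawn from any chosen distribution $\nu$. The algorithm knows none of these quantities. We prove that the rate is optimal for every utility interval and that the warm-up, including its logarithm, is necessary. Under mild conditions, this determines the minimax number of answers up to absolute constants.
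\end{abstract}

\section{Introduction}
\label{sec:intro}

Choosing a policy for a deployed system usually means giving up some of one metric to gain another. The right exchange rates are known only to the system designer, and she can rarely state them \citep{keeney76}. \citet{wang22} proposed to learn them by interaction. Their algorithm \imo{} estimates the objective values of candidate policies from logged data, asks the designer whether the values are acceptable, fits a linear utility to her logistic responses, and returns the best policy under the fitted utility. Their main theorem bounds the simple regret of this policy by an interaction term and an off-policy term.

Both terms leave something open. The interaction term assumes utilities in $[0,1]$, a positive gap, and a random candidate set that contains the optimum. Its exponent is proportional to $c_{\min}^2$, where $c_{\min}$ is the smallest slope of the sigmoid over the candidates, under both the true and the fitted utility. So the analysis deteriorates exponentially as the designer becomes more decisive. Results for logistic bandits reduce this dependence but do not remove it. In units of utility, the simple regret bound of \citet{liu26} is exponential in the utility of the best policy, and both that bound and the one of \citet{jun21} pay at least $1/c_{\min}$ in a lower-order term. The off-policy term, in turn, does not depend on the size of the policy class, and we show that it must.

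We give tight bounds for both terms. The main observation is that mixtures of policies are policies. Hence we can put our questions in the \emph{slab} of policies about which the designer is least certain, and extrapolate from there. We identify the exact cost $\rho$ of this extrapolation, and design an algorithm \slab{} that finds the slab without a bound on the utility or a known policy in the slab (Theorem~\ref{thm:main}). For example, let the utilities span $[-b,b]$ and let both answers be common among some initial set of policies. Then $O(d^2/\varepsilon^2+d^2\log(2+b))$ answers suffice for regret $\varepsilon$, while the guarantees above need $e^{\Omega(b)}$. We also prove matching lower bounds (Theorem~\ref{thm:lower}). One of them shows that every doubling of the utility range costs of the order of $d^2$ further answers.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \citet{wang22}. A policy $\pi$ maps each context $x\in\cX$ to a distribution $\pi(\cdot\mid x)$ over $K$ actions. An action yields a random reward vector in $[0,1]^d$, and $V(\pi)\in\R^d$ is the expected reward vector of $\pi$. The designer has utility $u(v)=\theta_*^\top v$ for an unknown $\theta_*\in\R^d$. We put no restriction on $\theta_*$. When shown a vector $v$, she accepts it with probability $h(u(v))$, independently of the past, where $h(x)=1/(1+e^{-x})$. After at most $T$ answers, the learner outputs a policy $\tilde\pi_*$ from a class $\Pi$. Its \emph{simple regret} is
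\[
  R_T^{sim}=\max_{\pi\in\Pi}u(V(\pi))-u(V(\tilde\pi_*))\,.
\]

The slope $h'=h(1-h)$ is even and decreases in $|x|$. We will use the elementary facts
\begin{gather}
  \tfrac14e^{-|x|}\le h'(x)\le e^{-|x|}\,,\qquad h'(y)\ge e^{-|x-y|}h'(x)\,,\label{eq:slope}\\
  \KL\big(\mathrm{Ber}(h(x))\,\|\,\mathrm{Ber}(h(y))\big)=\tfrac12h'(\xi)(x-y)^2\quad\text{for some $\xi$ between $x$ and $y$}.\label{eq:kl}
\end{gather}
The last one is Taylor's theorem for $\log(1+e^x)$.

\section{General Algorithm Design}
\label{sec:design}

\imo{} only shows policies that are optimal for a random scalarization, and these are extreme points of the set of feasible values. A small example shows that this can be exponentially wasteful. Take three actions whose values are the standard basis of $\R^3$, and let $\theta_*$ be $(-b,b,b-1)$ or $(-b,b-1,b)$ for some $b\ge2$. No policy has regret at most $1/4$ in both cases. By \eqref{eq:kl}, an answer about a single action contributes at most $e^{1-b}/2$ to the divergence between the cases. By Pinsker's inequality, any algorithm that shows only extreme points needs $\Omega(e^b)$ answers to reach regret $1/4$ with probability $7/8$.

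However, an even mixture of the first action with either of the others has utility near zero, where answers are informative. Theorem~\ref{thm:main}, with $\nu$ uniform on the three actions, shows that $O(\log b)$ answers suffice when $b$ is unknown.

In general, the informative mixtures form a thin slab whose position depends on $\theta_*$. We first find one reasonably informative policy, by mixing accepted policies with rejected ones. We then locate the slab by halving the width of an enclosing slab repeatedly. To keep the answers informative, we shrink each enclosing slab towards an informative policy before asking about it. Finally, we run an optimal design inside the slab.

\section{Off-Policy Evaluation and Optimization}
\label{sec:offpolicy}

The learner has $N$ i.i.d.\ records $(x_j,a_j,r_j)$ from a known logging policy $\pi_0$. We let $\Pi$ be the convex hull of $L\ge3$ policies $\pi_1,\dots,\pi_L$, fixed in advance, that satisfy $\pi_i(a\mid x)\le M\pi_0(a\mid x)$. On this class, the inverse propensity estimator with clipping level $M$ is never clipped. It equals
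\[
  \hat V(\pi)=\frac1N\sum_{j=1}^N\frac{\pi(a_j\mid x_j)}{\pi_0(a_j\mid x_j)}\,r_j\,,
\]
which is unbiased and linear in $\pi$.

This covers the class of \emph{all} unclipped tabular policies, over which \citet{wang22} solve their linear program. A vertex of that class has, in each context, at most one probability strictly between its two bounds. So we can take $L\le(K2^K)^{|\cX|}$. If $\pi_0\ge1/M$ everywhere, every policy is unclipped and $L\le K^{|\cX|}$ vertices suffice.

The estimated values form a polytope $\cP=\hat V(\Pi)$ with at most $L$ vertices. As in \imo, the designer is shown estimated values of policies, that is, points of $\cP$. The regret with respect to these values is
\[
  \hat R_T^{sim}=\max_{v\in\cP}u(v)-u(\hat V(\tilde\pi_*))\,.
\]

\section{Interactive Optimization with Mixed Policies}
\label{sec:algorithm}

\subsection{From Answers to Utilities}

A \emph{race} at $v\in\cP$ shows $v$ until both answers have appeared. The learner attaches an independent $\mathrm{Exp}(1)$ duration to each question, so that the answers arrive on an artificial clock. Let $\tau_{\mathrm{acc}}$ and $\tau_{\mathrm{rej}}$ be the clock times of the first acceptance and the first rejection. The race returns $\log(\tau_{\mathrm{rej}}/\tau_{\mathrm{acc}})$. This is exactly $u(v)$ plus standard logistic noise, and it costs about $1/h'(u(v))$ answers.

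For a polytope $\cQ\subseteq\cP$ and integers $n\ge2d$ and $H$, the procedure $\fit(\cQ,n,H)$ works as follows. It chooses vertices $q_1,\dots,q_n$ of $\cQ$, with repetition, that maximize the determinant of $\sum_iq_iq_i^\top$ on the span of $\cQ$. It runs one race at each $q_i$ and returns a linear function fitted to the results by least squares. If the races are not finished after $H$ answers, it \emph{aborts}.

\subsection{The \slab{} Algorithm}

For a linear function $w$ on $\R^d$ and a scale $s>0$, define
\[
  m_w=\min_{v\in\cP}|w(v)|\,,\qquad f_w(v)=|w(v)|-m_w\,,\qquad \cS(w,s)=\{v\in\cP:f_w(v)\le s\}\,.
\]
Our target is the slab $\cS(u,1)$. Note that $\cS(0,s)=\cP$.

\slab{} is given in Algorithm~\ref{alg:slab}. Its inputs are $\cP$, the budget $T$, and a \emph{probing distribution} $\nu$ on $\cP$, which may depend on the logged data. Natural choices are the production policy, the G-optimal design used by \imo, and the distribution in Proposition~\ref{prop:probe} below.

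Stages 1 and 2 find an informative policy $v_0$. Stage 3 keeps a stack of guesses of the slab at decreasing scales. Each step tests the top guess with fresh answers, and then either refines or discards it. Because mistakes are undone, a step needs only constant confidence, and this avoids logarithmic losses. Stage 4 estimates the utility inside the selected slab. If an instruction cannot be carried out, for instance because Stage 1 sees no rejection, the algorithm returns $\pi_1$.

\begin{algorithm}[t]
\caption{\slab}
\label{alg:slab}
\begin{algorithmic}[1]
\Statex \textbf{Input:} polytope $\cP=\hat V(\Pi)$, probing distribution $\nu$, budget $T$
\State $T'\gets\lfloor T/4\rfloor$, \ $\Gamma\gets\min\{d,\log L\}$
\Statex \emph{Stage 1: probe}
\State Show $T'$ independent draws from $\nu$. Let $\hat p$ be the accepted fraction and $\hat c\gets\hat p(1-\hat p)$
\State Let $\vacc$ and $\vrej$ be the averages of the accepted and of the rejected points
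\Statex \emph{Stage 2: bisect the segment $v(x)=(1-x)\vrej+x\vacc$}
\State $n_2\gets\lceil300/\hat c\rceil$, \ $\varphi\gets$ uniform density on $[0,1]$
\For{$J_2=\lfloor T'/n_2\rfloor$ steps}
  \State Let $x$ be the median of $\varphi$, and show $v(x)$ a total of $n_2$ times
  \State If all are accepted, multiply $\varphi$ by $3/2$ left of $x$ and by $1/2$ right of $x$
  \State If all are rejected, do the reverse. If both answers appear, record $x$
\EndFor
\State $v_0\gets v(x)$ for a median $x$ of the records, counted with multiplicity
\Statex \emph{Stage 3: locate the slab}
\State $n_3\gets\lceil2^{27}d\Gamma\rceil$, \ $H\gets\lceil5e^{30}n_3/\hat c\rceil$, \ $s_0\gets1$, \ stack $\gets$ empty
\For{$J_3=\lfloor T'/H\rfloor$ steps}
  \State $(w,s)\gets$ top of the stack, or $(0,s_0)$ if the stack is empty
  \State $z\gets v_0$ if $f_w(v_0)\le s$, and otherwise $z\gets$ a minimizer of $|w|$ on $\cP$
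  \State $w'\gets\fit\big(z+(\cS(w,2s)-z)/s,\ n_3,\ H\big)$, \ $s'\gets\max\{1,s/2\}$
  \If{\fit{} did not abort and $\cS(w',s')\subseteq\cS(w,2s)$}
    \State Push $(w',s')$
  \Else
    \State Pop the stack, or double $s_0$ if the stack is empty
  \EndIf
\EndFor
\State Let $w_1,\dots,w_k$ be the functions on the stack that have scale $1$
\State Select $w$ among them such that $\max_{\cS(w,1)}|w-w_i|\le1/16$ for more than $k/2$ indices $i$
\Statex \emph{Stage 4: estimate}
\State $\hat u\gets\fit\big(\cS(w,2),\ n_4,\ T'\big)$ with $n_4=\lfloor e^{-3}h'(m_w)T'/5\rfloor$
\State Return a policy $\tilde\pi_*\in\{\pi_1,\dots,\pi_L\}$ that maximizes $\hat u(\hat V(\pi))$
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Let $[\mu_-,\mu_+]=u(\cP)$ be the interval of utilities, $B=\mu_+-\mu_-$ be its length, and $\mu_\circ$ be its point closest to zero. Let $p=\E_{v\sim\nu}[h(u(v))]$ be the acceptance rate under $\nu$. Define
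\[
  c_{\max}=h'(\mu_\circ)\,,\qquad
  c_\nu=p(1-p)\,,\qquad
  \rho=\max\Big\{1,\frac{B}{1+\mu_\circ-\mu_-}\Big\}\,,\qquad
  \Gamma=\min\{d,\log L\}\,.
\]
Thus $c_{\max}$ is the largest slope on $\cP$, and we write $c_{\min}$ for the smallest one. Since $p\in[h(\mu_-),h(\mu_+)]$, we have $c_{\min}\le c_\nu\le c_{\max}$. The quantity $c_\nu$ is large whenever both answers are common under $\nu$, even if the designer is almost certain about every single policy in its support.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that \slab{} satisfies the following for all $\theta_*$, $\nu$, and $T$.

(a) Given the logged data, for every $\varepsilon\in(0,\rho]$,
\begin{equation}
  \Prob\big(\hat R_T^{sim}>\varepsilon\big)\le
  e^{\Gamma}\exp\Big[-\frac{c_{\max}\,\varepsilon^2\,T}{C\rho^2d}\Big]+(2+B)^{\Gamma}\exp\Big[-\frac{c_\nu T}{Cd}\Big]\,.
  \label{eq:tail}
\end{equation}
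This holds for any polytope $\cP\subset\R^d$ with at most $L$ vertices.

(b) Let $\delta\in(0,1)$ and $T_0=2Cd\,(\Gamma\log(2+B)+\log(1/\delta))/c_\nu$. With probability at least $1-3\delta$, either $T<T_0$ or
\begin{equation}
  R_T^{sim}\le\rho\sqrt{\frac{Cd\,(\Gamma+\log(1/\delta))}{c_{\max}T}}+6\|\theta_*\|_1\sqrt{\frac{M\log(2L/\delta)}{N}}\,.
  \label{eq:regret}
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:upper}. For comparison, Theorem 1 of \citet{wang22} states, for $L$ candidates that span $\R^d$, contain the optimum, and have utilities in $[0,1]$ with minimum gap $\Delta_{\min}$, the bound
\begin{equation}
  L\exp\Big[-\frac{\Delta_{\min}^2c_{\min}^2T}{2d}\Big]+2\|\theta_*\|_2\sqrt{\frac{dM^2\log(2d/\delta)}{2N}}\,.
  \label{eq:old}
\end{equation}
There, $c_{\min}$ is also assumed to bound the slopes under the maximum likelihood estimate.

\paragraph{Interaction term.}
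\slab{} returns one of $\pi_1,\dots,\pi_L$. So \eqref{eq:tail}, applied to the hull of the candidates with $\varepsilon=\Delta_{\min}/2$, bounds the probability of missing the best candidate. For utilities in $[0,1]$, this recovers the first term of \eqref{eq:old} up to absolute constants, with no assumption on an estimator. The bound \eqref{eq:regret} needs no gap. Since $\Gamma\le d$, it also needs no preselected candidates.

For general utilities, $c_{\min}^2$ is replaced by $c_{\max}/\rho^2$. Let $y=\mu_+-\mu_\circ$. Then $\rho\le1+y$, and $h'(\mu_+)\le4e^{-y}c_{\max}$ by \eqref{eq:slope}. Therefore
\begin{equation}
  \frac{\rho^2}{c_{\max}}\le\frac{4(1+y)^2e^{-y}}{h'(\mu_+)}\le\frac{6}{h'(\mu_+)}\le\frac6{c_{\min}}\,.
  \label{eq:compare}
\end{equation}
So our coefficient is never worse than the inverse slope at the optimal policy, up to a constant, and it is exponentially better in $y$. Up to absolute constants,
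\[
  \frac{\rho}{\sqrt{c_{\max}}}\asymp
  \begin{cases}
    e^{|\mu_+|/2} & \text{if }\mu_+\le0\,,\\
    1+\mu_+/(1+|\mu_-|) & \text{if }\mu_-\le0\le\mu_+\,,\\
    (1+B)\,e^{\mu_-/2} & \text{if }\mu_-\ge0\,.
  \end{cases}
\]
The middle case shows that very bad policies are useful. A small amount of such a policy brings a good policy to indifference, while preserving most of the differences among good policies.

\paragraph{Warm-up.}
The warm-up $T_0$ depends on $\nu$ only through $c_\nu$. With no prior knowledge, we can use the following choice, which we construct in Appendix~\ref{app:probe}.

\begin{proposition}
\label{prop:probe}
For every polytope $\cP$ of dimension $k\ge1$, there is a distribution $\nu$ on $\cP$ such that, for all $\theta_*$,
\[
  c_\nu\ge\tfrac1{11}\,c_{\max}\,\big(2k(1+B)\big)^{-(k-1)/2}\,.
\]
\end{proposition}

Hence, for a fixed number of objectives, the entire budget is $1/c_{\max}$ times a polynomial in $B$, with no dependence on $c_{\min}$. Since $p(1-p)$ is concave, mixing this $\nu$ evenly with any other choice loses at most a factor of two against the better one.

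\paragraph{Off-policy term.}
The second term of \eqref{eq:regret} follows from a standard argument. It has $\sqrt M$ in place of $M$, and $\|\theta_*\|_1\le\sqrt d\|\theta_*\|_2$. It also has a factor $\sqrt{\log L}$, which is absent from \eqref{eq:old}. The proof of \eqref{eq:old} applies a deviation bound for a fixed policy to the data-dependent output. Theorem~\ref{thm:lower}(d) shows that the factor cannot be omitted.

\section{Lower Bounds}
\label{sec:lower}

In parts (a) to (c) below, there is a single context and the values are exact, $\hat V=V$. The learner knows the family of problems, and may adaptively show and output any point of $\cP$. We call it \emph{$(\varepsilon,\delta)$-correct} if, on every problem in the family, its regret is at most $\varepsilon$ with probability at least $1-\delta$.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,d_0>0$, and constants $c_k,B_k>0$ that depend only on $k$, for which the following hold.

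(a) Let $d\ge4$, $\mu_-<\mu_+$, $\varepsilon\le B/16$, and $\delta\le1/8$. On the problems with utility interval exactly $[\mu_-,\mu_+]$ and $\nu$ concentrated on a worst policy, every $(\varepsilon,\delta)$-correct learner has
\[
  T\ge c\,\frac{\rho^2d\,(d+\log(1/\delta))}{c_{\max}\varepsilon^2}\,.
\]

(b) Let $d\ge d_0$, $0\le\beta\le d/25$, $1\le D\le\beta+1$, and $\bar B\ge128D$. On the problems with $\mu_+=D-\beta$, $B\le\bar B$, $\rho=1$, and $\nu$ concentrated on a policy of utility $-\beta$, every $(1/2,1/2)$-correct learner has
\[
  T\ge c\,\frac{d^2\log(\bar B/D)}{c_\nu}\,.
\]

(c) Let $k\ge2$, $d=k+1$, $\beta\ge0$, and $\bar B\ge B_k$. There is a polytope $\cP$ of dimension at most $k$ such that, on the problems over $\cP$ with $\mu_+=-\beta$ and $B\le\bar B$, and for any fixed $\nu$, every $(1/2,1/2)$-correct learner has $T\ge c_k\bar B^{(k-1)/2}/c_{\max}$.

(d) Let $M\ge2$, $S\ge2$, $L=2^S$, $d=1$, and $\theta_*=1$. For every learner, $N$, and $T$, there is a problem on which $R_T^{sim}\ge\frac1{64}\min\{1,\sqrt{MS/N}\}$ with probability at least $1/7$.
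\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (a) and (d) match the two terms of \eqref{eq:regret}, the former with $\Gamma=d$. Part (c) shows that the exponent in Proposition~\ref{prop:probe} is optimal. Part (b) shows that the warm-up is needed even for constant accuracy. Combining (a) and (b) with Theorem~\ref{thm:main} gives the minimax budget.

\begin{corollary}
\label{cor:minimax}
Let $d\ge d_0$, $e^{-d/25}\le\gamma_0\le\gamma\le1/4$, $1\le\bar\rho\le\bar B$, $\bar B\ge128(3+\log(\gamma/\gamma_0))^2$, and $\varepsilon\le1/16$. Consider all problems with exact values, $c_{\max}\ge\gamma$, $c_\nu\ge\gamma_0$, $\rho\le\bar\rho$, and $B\le\bar B$. The smallest budget of an $(\varepsilon,1/8)$-correct learner is, up to absolute constants,
\[
  d^2\Big(\frac{\bar\rho^{\,2}}{\gamma\,\varepsilon^2}+\frac{\log\bar B}{\gamma_0}\Big)\,.
\]
\slab{} attains it without knowing $\gamma$, $\gamma_0$, $\bar\rho$, $\bar B$, or $\varepsilon$.
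\end{corollary}

\section{Related Work}
\label{sec:related}

\citet{wang22} introduced our problem, and \citet{azizi22} prove related fixed-budget bounds that depend on $c_{\min}$. For cumulative regret in logistic bandits, \citet{faury20} and \citet{abeille21} moved the smallest slope out of the leading term. \citet{alizadeh23} study pessimistic off-policy optimization with several objectives, and \citet{shao23} elicit trade-offs through comparisons. \citet{chen25} avoid exponential dependence on the reward range under pairwise feedback, where the learner controls the reference of each comparison. In our model the acceptance threshold is fixed. For linear feedback, \citet{maiti26} characterize non-adaptive $\varepsilon$-best arm identification by a Gaussian width.

The closest results are on pure exploration in logistic bandits. \citet{liu26} assume a known bound on $\|\theta_*\|_2$ and measure simple regret in acceptance probability. Their leading term is $d\sqrt{h'(\mu_+)\log(T/\delta)/T}$, and their lower-order term is polynomial in the worst inverse slope. For small regret, this corresponds to a utility regret of $d\sqrt{\log(T/\delta)/(h'(\mu_+)T)}$. By \eqref{eq:compare}, Theorem~\ref{thm:main} removes the $\log T$ and gains a factor exponential in $\mu_+-\mu_\circ$. They observe in experiments that informative suboptimal actions help, and $\rho$ quantifies this effect for convex sets. Their lower bound uses a hypercube whose utilities lie in an interval of constant length. Theorem~\ref{thm:lower}(a) uses a cone over a hypercube and covers all intervals.

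\citet{jun21} give a fixed-confidence bound in terms of Fisher information designs. It can be smaller than our leading term on particular action sets, but it has a warm-up of order at least $d^2/c_{\min}$ and needs a known lower bound on $c_{\min}$. \citet{mason22} shorten the warm-up on some instances by a halving search for informative arms, given a norm bound. Stage 3 builds on this halving idea. All three works allow nonconvex action sets, while our improvement relies on convexity. Theorem~\ref{thm:lower}(c) follows the pattern of the search lower bounds of \citet{dong19} and \citet{jun21}. We are not aware of an earlier bound like Theorem~\ref{thm:lower}(b).

Several of our tools are classical. Unbiased estimation of log probabilities and log odds by inverse sampling appears in \citet{degroot59}, \citet{vanopheusden20}, and \citet{mendo24}, and a race is a randomized form of it. The exchange argument for the design appears in \citet{madan19}. Stage 2 is probabilistic bisection \citep{horstein63}. Backtracking in noisy search is from \citet{feige94}, and selection by majority is from \citet{nemirovsky83}. Proposition~\ref{prop:probe} uses the construction of \citet{bronshtein75}. Logarithmic Sobolev inequalities are used to bound mutual information by \citet{aras19}. Uniform bounds for off-policy learning are well known \citep{swaminathan15}, and we claim no new technique for the off-policy term.

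\section{Conclusion}
\label{sec:conclusion}

We determined the minimax rate of interactive multi-objective optimization from acceptance feedback. It depends on the most informative policy and on an explicit extrapolation factor. The scale of the utility otherwise enters only through a warm-up, for which we also proved a matching lower bound.

Some questions remain. Our constants are very large, so the results concern rates, and we make no claim about practical performance. We have not addressed the computation of designs for large $L$. The lower bounds on $T$ match the case $\Gamma=d$, and the one for the warm-up is for constant confidence. Without prior knowledge and for fixed $k$, a factor of $\log B$ separates the warm-up given by Proposition~\ref{prop:probe} from Theorem~\ref{thm:lower}(c).

\appendix

\section{Regret Analysis}
\label{app:upper}

We first separate the two terms of the regret. We then analyze \fit, prove two geometric lemmas, and go through the stages of \slab. The pieces are combined at the end. Throughout, $\Gamma\ge1$ because $L\ge3$.

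\subsection{Decomposition}

\begin{lemma}
\label{lem:offpolicy}
With probability at least $1-\delta$ over the logged data, every output in $\Pi$ satisfies
$R_T^{sim}\le\hat R_T^{sim}+6\|\theta_*\|_1\sqrt{M\log(2L/\delta)/N}$.
\end{lemma}
\begin{proof}
Let $A=\|\theta_*\|_1$ and $\chi=M\log(2L/\delta)/N$. Since $R_T^{sim}\le2A$, we may assume $\chi\le1$. For each $i$, $u(\hat V(\pi_i))$ is an average of $N$ i.i.d.\ terms with mean $u(V(\pi_i))$, absolute value at most $MA$, and second moment at most $MA^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all $i$ satisfy
\[
  |u(\hat V(\pi_i))-u(V(\pi_i))|\le A\sqrt{2\chi}+\tfrac43A\chi\le3A\sqrt\chi\,.
\]
This extends to $\Pi$ by linearity. Apply it to the optimal policy and to the output.
\end{proof}

From now on, we condition on the logged data, so that $\cP$ and $\nu$ are fixed.

\subsection{Accuracy and Cost of a Fit}

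A slab $\cS(w,s)$ with $w\ne0$ is the part of $\cP$ between two parallel hyperplanes. Each of its vertices is a vertex of $\cP$ or a point where an edge of $\cP$ crosses one of the hyperplanes. So every polytope passed to \fit{} has at most $L+2\binom L2=L^2$ vertices.

\begin{lemma}
\label{lem:fit}
Let $\cQ$ have at most $L^2$ vertices, $n\ge2d$, and $\eta\in(0,1]$.

(i) The probability that $\fit(\cQ,n,H)$ returns $w$ with $\max_{\cQ}|w-u|>\eta$ is at most $\exp[3\Gamma-n\eta^2/(64d)]$.

(ii) If $h'(u(v))\ge\gamma$ on $\cQ$ and $H\ge5n/\gamma$, then \fit{} aborts with probability at most $e^{-n}$.
\end{lemma}
\begin{proof}
For the analysis, let all races run to completion. The answers in a race at $v$ are independent marks on a unit-rate Poisson process. By thinning, $\tau_{\mathrm{acc}}$ and $\tau_{\mathrm{rej}}$ are independent exponentials with rates $h(u(v))$ and $1-h(u(v))$. So the race returns $u(v)+\xi$, where $\xi$ is the logarithm of a ratio of two independent $\mathrm{Exp}(1)$ variables. This is a standard logistic variable, and for $|\lambda|\le1/2$,
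\[
  \E e^{\lambda\xi}=\prod_{j\ge1}(1-\lambda^2/j^2)^{-1}\le e^{2\lambda^2}\,.
\]
Here we used $-\log(1-x)\le1.2x$ on $[0,1/4]$.

We work in the span of $\cQ$, which has dimension $d'\le d$. Let $G=\sum_iq_iq_i^\top$ and $\ell(v)=v^\top G^{-1}v$. Replacing $q_i$ by a vertex $v$ multiplies $\det G$ by
\[
  (1+\ell(v))(1-\ell(q_i))+(v^\top G^{-1}q_i)^2\,,
\]
and this is at most $1$ by maximality. Summing over $i$ gives $(1+\ell(v))(n-d')+\ell(v)\le n$. So $\ell(v)\le d'/(n-d'+1)\le2d/n$, and $\cQ$ lies in the ellipsoid $\mathcal E=\{v:\ell(v)\le2d/n\}$.

For $v\in\mathcal E$, we have $w(v)-u(v)=\sum_i\alpha_i\xi_i$ with $\alpha_i=v^\top G^{-1}q_i$. These weights satisfy $\sum_i\alpha_i^2\le2d/n$ and $|\alpha_i|\le2d/n$. Chernoff's bound with parameter $n\eta/(8d)$ gives
\[
  \Prob(|w(v)-u(v)|>\eta)\le2\exp[-n\eta^2/(16d)]\,.
\]
A union bound over the vertices of $\cQ$ has prefactor $2L^2\le e^{3\log L}$. Alternatively, take a $1/2$-net of $\mathcal E$, in the norm of $\mathcal E$, with at most $5^d$ points. The maximum of $|w-u|$ on $\mathcal E$ is at most twice its maximum on the net. A union bound at level $\eta/2$ has prefactor $2\cdot5^d\le e^{3d}$. The better of the two bounds gives (i).

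For (ii), the number $X$ of answers in one race satisfies $\Prob(X>j)\le2e^{-\gamma j}$ for all integers $j\ge0$, since each answer has probability at most $1-\gamma$. As $\gamma\le1/4$, we get $\Prob(\gamma X>x)\le3e^{-x}$ for $x\ge0$, and hence $\E e^{\gamma X/2}\le4$. The races are independent, so the abort probability is at most $4^ne^{-\gamma H/2}\le e^{-n}$.
\end{proof}

\subsection{Extrapolation from a Slab}

\begin{lemma}
\label{lem:extrapolate}
Let $w,w'$ be linear and $\alpha\le1/2$. Suppose that $|w-w'|\le\alpha s$ on $\cS(w,s)$. Then $|m_w-m_{w'}|\le\alpha s$, and on all of $\cP$,
\[
  |w-w'|\le2\alpha\max\{s,f_w\}\,,\qquad|f_w-f_{w'}|\le2\alpha\max\{s,f_w\}\,.
\]
\end{lemma}
\begin{proof}
Let $z$ minimize $|w|$ on $\cP$. Fix $v\in\cP$ and let $\lambda=\max\{1,f_w(v)/s\}$. Since $f_w$ is convex and $f_w(z)=0$, the point $v'=z+(v-z)/\lambda$ is in $\cS(w,s)$. From $v=\lambda v'-(\lambda-1)z$, we get
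\begin{equation}
  |w(v)-w'(v)|\le(2\lambda-1)\alpha s\,.
  \label{eq:extrapolate}
\end{equation}
If $\lambda=1$, this gives $|w'(v)|\ge m_w-\alpha s$. If $\lambda>1$, it gives $|w'(v)|\ge m_w+\lambda s-(2\lambda-1)\alpha s\ge m_w$. Also $|w'(z)|\le m_w+\alpha s$. So $|m_w-m_{w'}|\le\alpha s$. Adding this to \eqref{eq:extrapolate} proves the last claim.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $\hat u$ be linear with $|\hat u-u|\le\eta<1/2$ on $\cS(u,1)$. Then every maximizer $\hat v$ of $\hat u$ on $\cP$ satisfies $\mu_+-u(\hat v)\le2\rho\eta$.
\end{lemma}
\begin{proof}
Note that $\cS(u,1)=\{v\in\cP:|u(v)-\mu_\circ|\le1\}$. Let $v_-,v_+\in\cP$ have utilities $\mu_-,\mu_+$, and suppose that $g=\mu_+-u(\hat v)>0$. Define
\[
  q=(1-1/\rho)v_-+v_+/\rho\,,\qquad\lambda=\min\{1/\rho,1/g\}\,,\qquad q'=q+\lambda(\hat v-v_+)\,.
\]
Both $q$ and $q'$ are convex combinations of $v_-$, $v_+$, and $\hat v$. By the definition of $\rho$, we have $u(q)=\min\{\mu_+,\mu_\circ+1\}\in[\mu_\circ,\mu_\circ+1]$. Also $u(q)-u(q')=\lambda g\in[0,1]$. So $q,q'\in\cS(u,1)$. Since $\hat u(q')\ge\hat u(q)$, it follows that $\lambda g\le2\eta<1$. Hence $\lambda=1/\rho$ and $g\le2\rho\eta$.
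\end{proof}

\subsection{Finding an Informative Policy}

Let $\mu_\nu=h^{-1}(p)$, so that $c_\nu=h'(\mu_\nu)$.

\begin{lemma}
\label{lem:stage1}
With probability at least $1-4e^{-c_\nu T'/12}$, Stage 1 ends with
\begin{equation}
  c_\nu/4\le\hat c\le9c_\nu/4\,,\qquad u(\vacc)\ge\mu_\nu-1\,,\qquad u(\vrej)\le\mu_\nu+1\,.
  \label{eq:stage1}
\end{equation}
\end{lemma}
\begin{proof}
By Chernoff's bound, $|\hat p-p|\le\min\{p,1-p\}/2$ with probability at least $1-2e^{-c_\nu T'/12}$. Then the bounds on $\hat c$ hold, and each answer occurs at least $c_\nu T'/2$ times.

Given the answers, the accepted points are i.i.d.\ with density $h(u(v))/p$ with respect to $\nu$. Since $h(x)e^{-x}=1-h(x)$, each of them satisfies $\E e^{-u(v)}=(1-p)/p=e^{-\mu_\nu}$. If there are $j$ of them, Markov's inequality for the product of the variables $e^{\mu_\nu-u(v)}$ gives $\Prob(u(\vacc)<\mu_\nu-1)\le e^{-j}$. The rejected points are treated symmetrically.
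\end{proof}

We will use the following bound twice. Suppose that each of $J$ steps is \emph{faulty} with probability at most $\epsilon$ given the past. A union bound over sets of steps shows that the number $U$ of faulty steps satisfies
\begin{equation}
  \Prob(U\ge J/10)\le2^J\epsilon^{J/10}\,.
  \label{eq:faulty}
\end{equation}

\begin{lemma}
\label{lem:stage2}
Assume \eqref{eq:stage1} and $J_2\ge5\log(2+B)$. With probability at least $1-e^{-J_2/2}$, Stage 2 returns $v_0$ with $h'(u(v_0))\ge e^{-26}c_\nu$.
\end{lemma}
\begin{proof}
Let $I\subseteq I'$ be the sets of $x\in[0,1]$ where $h'(u(v(x)))$ is at least $e^{-2}c_\nu$ and $e^{-26}c_\nu$, respectively. They are sublevel sets of $|u(v(x))|$, and so they are intervals. By \eqref{eq:stage1}, some $x$ has $|u(v(x))-\mu_\nu|\le1$. The map $x\mapsto u(v(x))$ is $B$-Lipschitz, so \eqref{eq:slope} shows that $I$ has length at least $1/(2+B)$. If this map is decreasing, then all its values are within $1$ of $\mu_\nu$, and $I=[0,1]$.

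Call a step at $x$ faulty in each of the following cases.
\begin{itemize}
\item $x\in I$ and the answers are unanimous. This has probability at most $2\exp[-n_2e^{-2}c_\nu]\le2e^{-18}$.
\item $x\notin I$ and all $n_2$ answers are the less likely one. This has probability at most $2^{-n_2}\le e^{-18}$.
\item $x\notin I'$ and both answers appear. This has probability at most $2n_2e^{-26}c_\nu\le e^{-18}$, as $n_2\le1204/c_\nu$.
\end{itemize}
By \eqref{eq:faulty} with $\epsilon=e^{-16}$, we have $U<J_2/10$ with probability at least $1-e^{-J_2/2}$. Assume this.

Consider a unanimous step that is not faulty. Then $x\notin I$, so the map is nondecreasing, and the answers correctly indicate the side of $x$ on which $I$ lies. The mass of $I$ under $\varphi$ is thus multiplied by $3/2$. A faulty step multiplies it by at least $1/2$, and $\varphi$ always remains a probability density. So the number $A$ of unanimous steps that are not faulty satisfies $(3/2)^A2^{-U}\le2+B$. Hence $A\le2.5\log(2+B)+2U<0.7J_2$.

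The other $J_2-A-U>0.2J_2$ steps that are not faulty record points of $I'$. At most $U<0.1J_2$ records lie outside $I'$. So the median of the records is in $I'$.
\end{proof}

\subsection{Locating the Slab}

Call a pair $(w,s)$ \emph{accurate} if $|w-u|\le s/64$ on $\cS(w,s)$. Call it \emph{faithful} if $|f_u-f_w|\le\frac14\max\{s,f_w\}$ on $\cP$. By Lemma~\ref{lem:extrapolate}, an accurate pair is faithful. The pair $(0,s_0)$ is faithful when $s_0\ge4B$, because $f_u\le B$. Directly from the definition, a faithful pair satisfies
\begin{equation}
  \cS(u,3s/2)\subseteq\cS(w,2s)\subseteq\cS(u,5s/2)\,.
  \label{eq:sandwich}
\end{equation}

\begin{lemma}
\label{lem:stage3}
Assume \eqref{eq:stage1}, $h'(u(v_0))\ge e^{-26}c_\nu$, and $J_3\ge3k_0$, where $k_0=\lceil\log_2(2+4B)\rceil$. With probability at least $1-e^{-\Gamma J_3}$, Stage 3 selects $w$ with $|w-u|\le1/8$ on $\cS(w,1)$.
\end{lemma}
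\begin{proof}
Consider a step at $(w,s)$, and let $\cQ=z+(\cS(w,2s)-z)/s$. Since $z\in\cS(w,2s)$ and $s\ge1$, we have $z\in\cQ\subseteq\cP$. Call the step faulty if \fit{} returns $w'$ with $\max_\cQ|w'-u|>2^{-8}$, or if $(w,s)$ is faithful and \fit{} aborts.

\emph{Faulty steps are rare.} Let $(w,s)$ be faithful. Then $f_u(z)\le f_u(v_0)$. Indeed, if $z\ne v_0$, then $f_u(z)\le s/4$ and $f_u(v_0)\ge\frac34f_w(v_0)>3s/4$. By convexity of $f_u$ and \eqref{eq:sandwich}, we get $f_u\le f_u(v_0)+5/2$ on $\cQ$. So the slope on $\cQ$ is at least $e^{-29}c_\nu\ge e^{-30}\hat c$. By Lemma~\ref{lem:fit}, any step is therefore faulty with probability at most $e^{-29\Gamma}+e^{-n_3}\le e^{-20\Gamma}$. By \eqref{eq:faulty}, we have $U<J_3/10$ with probability at least $1-e^{-\Gamma J_3}$. Assume this.

\emph{A step that is not faulty can only push an accurate pair.} Each $v\in\cS(w,2s)$ equals $sq-(s-1)z$ for some $q\in\cQ$. So, if \fit{} returns $w'$,
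\begin{equation}
  |w'-u|\le(2s-1)2^{-8}\le s/128\le s'/64\quad\text{on }\cS(w,2s)\,.
  \label{eq:child}
\end{equation}
A pushed pair has $\cS(w',s')\subseteq\cS(w,2s)$, and is thus accurate.

\emph{A step at a faithful pair that is not faulty always pushes.} In this case \fit{} does not abort. By \eqref{eq:sandwich} and \eqref{eq:child}, we can apply Lemma~\ref{lem:extrapolate} to $u$ and $w'$ on $\cS(u,3s/2)$ with $\alpha=1/192$. It shows that $f_u(v)>3s/2$ implies $f_{w'}(v)\ge\frac{95}{96}f_u(v)>s\ge s'$. Hence $\cS(w',s')\subseteq\cS(u,3s/2)\subseteq\cS(w,2s)$.

\emph{Most entries of scale $1$ are accurate.} Let $\Phi$ be the number of accurate entries on the stack minus the number of inaccurate ones. A step that is not faulty pushes an accurate entry, pops an inaccurate one, or doubles a value $s_0<4B$. The last case occurs at most $k_0$ times, and the other two increase $\Phi$ by one. A faulty step decreases $\Phi$ by at most one. So at the end, $\Phi\ge J_3-k_0-2U$ and $\log_2s_0\le k_0+U$.

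The $i$-th entry from the bottom has scale $\max\{1,2^{-i}s_0\}$, so at most $\log_2s_0$ entries have scale above $1$. Among $w_1,\dots,w_k$, the accurate ones thus outnumber the others by at least $J_3-2k_0-3U>0$.

\emph{The selection succeeds.} By Lemma~\ref{lem:extrapolate}, an accurate $w_i$ satisfies
\begin{equation}
  |w_i-u|\le3/64\quad\text{on }\cS(w_i,3/2)\,.
  \label{eq:wide}
\end{equation}
Let $w$ and $w_i$ both be accurate. The same lemma shows that on $\cS(w,1)$, we have $f_u\le33/32$ and hence $f_{w_i}\le33/31$. So $|w-w_i|\le1/64+3/64$ there. Thus every accurate $w$ is eligible for selection.

Conversely, a selected $w$ satisfies $|w-w_i|\le1/16$ on $\cS(w,1)$ for some accurate $w_i$, because two majorities intersect. By Lemma~\ref{lem:extrapolate}, $f_{w_i}\le9/8$ on $\cS(w,1)$. By \eqref{eq:wide}, $|w-u|\le7/64$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

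Suppose that Stage 3 selects $w$ as in Lemma~\ref{lem:stage3}. By Lemma~\ref{lem:extrapolate}, $(w,1)$ is faithful and $|m_w-m_u|\le1/8$. Let $\gamma=e^{-3}h'(m_w)$. By \eqref{eq:slope} and \eqref{eq:sandwich}, the set $\cS(w,2)$ contains $\cS(u,1)$, the slope on it is at least $\gamma$, and $\gamma\ge e^{-4}c_{\max}$. Also $T'\ge5n_4/\gamma$. If $n_4\ge2d$, then Lemmas~\ref{lem:fit} and~\ref{lem:greedy} with $\eta=\varepsilon/(3\rho)$ give $\hat R_T^{sim}\le\varepsilon$, except with probability
\begin{equation}
  e^{-n_4}+\exp\big[3\Gamma-n_4\varepsilon^2/(576\rho^2d)\big]\,.
  \label{eq:stage4}
\end{equation}

Let $X=c_\nu T/d$ and $Y=c_{\max}\varepsilon^2T/(\rho^2d)$. The bound \eqref{eq:tail} is trivial unless $X\ge C\Gamma\log(2+B)$ and $Y\ge C\Gamma$, so assume both. Below, $c_1$ and $c_2$ are positive absolute constants that do not depend on $C$. If $C$ is large enough and the preceding stages succeed, then
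\[
  J_2\ge c_1X\,,\qquad J_3\ge c_1X/\Gamma\,,\qquad n_4\ge c_1c_{\max}T\ge c_1dY\,.
\]
For large $C$, these imply the conditions $J_2\ge5\log(2+B)$, $J_3\ge3k_0$, and $n_4\ge2d$. We add the failure probabilities in Lemmas~\ref{lem:stage1}, \ref{lem:stage2}, and~\ref{lem:stage3} and in \eqref{eq:stage4}, and get
\[
  \Prob(\hat R_T^{sim}>\varepsilon)\le6e^{-c_2X}+2e^{3\Gamma-c_2Y}\le e^{-X/C}+e^{-Y/C}\,,
\]
again for large $C$. This proves (a).

For (b), let $\varepsilon$ be the first term of \eqref{eq:regret}. If $T\ge T_0$, then $\varepsilon\le\rho$, because $c_\nu\le c_{\max}$ and $2\log2>1$. Moreover, both terms of \eqref{eq:tail} are then at most $\delta$. Lemma~\ref{lem:offpolicy} and a union bound complete the proof. \qed

\section{A Universal Probing Distribution}
\label{app:probe}

We prove Proposition~\ref{prop:probe} using two facts from \citet{ball97}. By John's theorem, we can identify the affine hull of $\cP$ with $\R^k$ so that $\cP$ contains the unit ball and lies in the concentric ball of radius $k$. Also, for $r\le2$, the points of the unit sphere of $\R^k$ within distance $r$ of a given point of the sphere have normalized measure at least $\frac12(r/2)^{k-1}$.

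Draw $y$ uniformly from the sphere of radius $2k$, and let $\nu$ be the law of its Euclidean projection $v$ onto $\cP$. If $B=0$, then $c_\nu=c_{\max}$, so assume $B>0$. In the new coordinates, $u$ is affine. Let $g$ be the unit vector along its gradient, and $v_+$ be a maximizer of $u$ on $\cP$. Choose $\lambda\ge k$ so that $y_+=v_++\lambda g$ is on the sphere. The projection satisfies $\langle y-v,v_+-v\rangle\le0$. Therefore
\[
  \lambda\langle g,v_+-v\rangle=\langle y_+-v_+,v_+-v\rangle\le\langle y_+-y,v_+-v\rangle-\|v_+-v\|^2\le\|y_+-y\|^2/4\,.
\]
The width of $\cP$ along $g$ is at least $2$, so the gradient of $u$ has norm at most $B/2$. Hence $\mu_+-u(v)\le B\|y_+-y\|^2/(8k)$. This is at most $1$ when $\|y_+-y\|^2\le8k/(1+B)$, which has probability at least $\alpha=\frac12(2k(1+B))^{-(k-1)/2}$. So
\[
  p\ge\alpha\,h(\mu_+-1)\ge\alpha\,h(\mu_\circ)/e\ge\alpha\,c_{\max}/e\,.
\]
The same argument for $-u$ gives the same bound on $1-p$. Finally, $c_\nu\ge\frac12\min\{p,1-p\}$ and $4e<11$. \qed

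\section{Lower Bounds}
\label{app:lower}

In parts (a) to (c), we describe each action by a vector $\phi\in[-1,1]^{d-1}$ and use a utility that is affine in $\phi$. This is an instance of our model, with deterministic rewards $(1,(\mathbf 1+\phi)/2)\in[0,1]^d$. We use three standard facts.

\emph{Assouad's argument.} Let $\omega$ be uniform on $\{0,1\}^k$. Suppose that flipping any one bit of $\omega$ changes the law of the observations by at most $1/2$ in KL divergence. By Pinsker's inequality, any estimate $x\in[0,1]^k$ has $\E|x_i-\omega_i|\ge1/4$ for all $i$. Since $\|x-\omega\|_1\le k$,
\begin{equation}
  \Prob(\|x-\omega\|_1>k/8)\ge1/7\,.
  \label{eq:assouad}
\end{equation}

\emph{Data processing.} For laws $P,Q$ and an event $E$,
\begin{equation}
  \KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2\,.
  \label{eq:dp}
\end{equation}

\emph{The logarithmic Sobolev inequality} \citep[Theorem 5.1]{blm13}. Let $\omega$ be uniform on a hypercube and $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped. For $F\ge0$,
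\[
  \E[F\log F]-\E F\log\E F\le\tfrac12\sum_i\E\Big(\sqrt{F(\omega)}-\sqrt{F(\omega^{(i)})}\Big)^2\,.
\]
Let $Z$ take finitely many values and have law $P_\omega$ given $\omega$. Apply the inequality to $F(\omega)=P_\omega(z)$, sum over $z$, and use $\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\le\KL(P\|Q)$. This bounds the mutual information:
\begin{equation}
  I(\omega;Z)\le\tfrac12\,\E\sum_i\KL(P_\omega\|P_{\omega^{(i)}})\,.
  \label{eq:lsi}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $k=d-2$, let $\mathcal Z\subseteq[0,1]^k$ be a polytope, and let $g:\mathcal Z\to[0,8\varepsilon]$ be affine. There is a default action $\phi=0$ with utility $\mu_-$, on which $\nu$ is concentrated. For each vertex $x$ of $\mathcal Z$, there is an action $\phi=(1,x)$ with utility $\mu_+-g(x)$. A policy corresponds to $\phi=(\lambda,\lambda x)$ with $\lambda\in[0,1]$ and $x\in\mathcal Z$, and it has utility $\mu_-+\lambda(B-g(x))$. If $\min g=0$, then the utility interval is $[\mu_-,\mu_+]$, and the regret of the policy is at least $g(x)$.

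Consider two such functions $g,g'$ and a query $(\lambda,x)$. Let $\xi$ lie between its two utilities, and let $y=|\xi-\mu_\circ|$. Since $8\varepsilon\le B/2$,
\[
  \lambda B/2\le\xi-\mu_-\le(1+\mu_\circ-\mu_-)(1+y)\,.
\]
Together with $\lambda\le1$, this gives $\lambda\le2(1+y)/\rho$. As $\xi\in[\mu_-,\mu_+]$, we have $|\xi|=|\mu_\circ|+y$, and so $h'(\xi)\le4c_{\max}e^{-y}$. By \eqref{eq:kl} and $(1+y)^2e^{-y}\le4/e$, the divergence of one answer is at most
\begin{equation}
  12\,c_{\max}\,\rho^{-2}\,(g(x)-g'(x))^2\,.
  \label{eq:cone}
\end{equation}

First take $\mathcal Z=[0,1]^k$ and $g_\omega(x)=8\varepsilon\|x-\omega\|_1/k$ for $\omega\in\{0,1\}^k$. By \eqref{eq:cone} and the chain rule, flipping one bit gives divergence at most $768\,Tc_{\max}\varepsilon^2/(\rho k)^2$. By \eqref{eq:assouad} and $\delta<1/7$, this must exceed $1/2$. So $T\ge\rho^2k^2/(1536\,c_{\max}\varepsilon^2)$.

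Next let $\mathcal Z$ be the probability simplex and $g_i(x)=8\varepsilon(1-x_i)$ for $i=1,\dots,k$. As a reference, let $g_0=8\varepsilon$. Write $P_i$ for the corresponding laws. By \eqref{eq:cone} and $\sum_ix_i^2\le1$,
\[
  \sum_{i=1}^k\KL(P_0\|P_i)\le768\,Tc_{\max}\varepsilon^2/\rho^2\,.
\]
Let $E_i$ be the event that the output has $x_i<7/8$. Correctness gives $P_i(E_i)\le\delta$. The complements of the $E_i$ are disjoint, so $P_0(E_i)\ge1/2$ for at least $k-1$ indices. For each of them, \eqref{eq:dp} gives $\KL(P_0\|P_i)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. So $T\ge\rho^2(k-1)\log(1/\delta)/(4608\,c_{\max}\varepsilon^2)$. The two bounds together prove the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We hide a point that has independent components at about $\log(\bar B/D)$ scales. We show that resolving any one scale takes of the order of $e^\beta d^2$ queries, and that a query contributes to only a bounded number of scales.

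\paragraph{Construction.}
Let $n=d-3$, $J=\lfloor\log_4(\bar B/(32D))\rfloor\ge1$, and $\ell_j=2^{-j-1}$. Then $\bar B\ell_j^2\ge8D$ for all $j\le J$. Let $\omega^1,\dots,\omega^J$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. The hidden point is $y=\sum_j\ell_j\omega^j$, and $\cY$ is the set of its possible values. Note that $\|y\|\le1/2$.

There is a default action $\phi=0$ with utility $-\beta$, on which $\nu$ is concentrated. For each $y'\in\cY$, there is an action $\phi=(1,y',\|y'\|^2)$ with utility $D-\beta-\bar B\|y'-y\|^2$. This utility is affine in $\phi$. We have $\mu_+=D-\beta$ and $B\le\bar B$. Also $\rho=1$, because $\mu_-\le0$ and $\mu_+\le1$.

Consider a policy with weight $1-\lambda$ on the default action and weight $\lambda$ on a distribution over $\cY$ with mean $\bar y$ and total variance $\sigma^2$. Put $x=(\bar y,\sigma)\in\R^{n+1}$, with $x=0$ if $\lambda=0$, and identify $\R^n$ with $\R^n\times\{0\}$. The utility of the policy is
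\begin{equation}
  -\beta+\lambda\big(D-\bar B\|x-y\|^2\big)\,.
  \label{eq:utility}
\end{equation}
Let $x_1,\dots,x_T$ correspond to the queries and $x_{T+1}$ to the output. Define
\[
  \tau_j=\min\{t\le T+1:\|x_t-y\|\le\ell_j/2\}\,,
\]
with $\tau_j=\infty$ if there is no such $t$. The regret is a convex combination of $D\ge1$ and $\bar B\|x_{T+1}-y\|^2$. If it is at most $1/2$, then so is the latter quantity, and all $\tau_j$ are finite. So $\Prob(\tau_j<\infty)\ge1/2$ for every $j$.

\paragraph{A query contributes to few scales.}
Let $y_{-j}=y-\ell_j\omega^j$, which does not depend on $\omega^j$. Define
\[
  \Lambda_j(x)=\max\{\|x-y_{-j}\|,2\ell_j\}\,,\qquad\psi_j(x)=\ell_j^2/\Lambda_j(x)^2\,.
\]
We call $\psi_j(x)$ the \emph{weight} of $x$ at scale $j$. Since $\|y-y_{-j}\|=\ell_j$, the triangle inequality gives
\begin{equation}
  \tfrac14\Lambda_j(x)\le\max\{\|x-y\|,\ell_j/2\}\le\tfrac32\Lambda_j(x)\,.
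  \label{eq:comparable}
\end{equation}
If $t<\tau_j$, then $\ell_j<2\|x_t-y\|$ and $\psi_j(x_t)\le\frac94\ell_j^2/\|x_t-y\|^2$. Summing a geometric series gives $\sum_{j:t<\tau_j}\psi_j(x_t)\le12$ for each $t$. So the totals $W_j=\sum_{t\le T,\,t<\tau_j}\psi_j(x_t)$ satisfy
\begin{equation}
  \sum_{j=1}^JW_j\le12T\,.
  \label{eq:total}
\end{equation}

\paragraph{Every scale is expensive.}
Let $W=10^{-6}e^\beta n^2$. We claim that, if $d_0$ is large enough,
\begin{equation}
  \Prob(\tau_j<\infty,\ W_j\le W)\le1/8\quad\text{for every }j\,.
  \label{eq:claim}
\end{equation}
Fix $j$. Condition on the learner's internal randomness and on all components other than $\omega=\omega^j$. Then $\Lambda=\Lambda_j$ and $\psi=\psi_j$ are fixed functions. Write $\ell=\ell_j$.

Consider an auxiliary experiment with two changes. First, $\|x-y\|^2$ in \eqref{eq:utility} is replaced by $q_\omega(x)=\max\{\|x-y\|^2,\ell^2/4\}$. Second, the experiment stops, without giving an answer, as soon as the learner produces $x_t$ with $\sum_{t'\le t}\psi(x_{t'})>W$ or $t=T+1$. This stopping rule does not involve $\omega$. Let $Z$ be the transcript, including the last point, and $P_\omega$ be its law. Let $E$ be the event that some point of $Z$ is within $\ell/2$ of $y$. The two experiments have the same response laws before time $\tau_j$. So the probability in \eqref{eq:claim} is at most the probability of $E$ in the auxiliary experiment.

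We now bound $I(\omega;Z)$. Since $\|x-y\|^2=\|x-y_{-j}\|^2-2\ell\langle x-y_{-j},\omega\rangle+\ell^2$, flipping coordinate $i$ changes $q_\omega(x)$ by at most $4\ell|(x-y_{-j})_i|/\sqrt n$. Thus
\[
  \sum_{i=1}^n\big(q_\omega(x)-q_{\omega^{(i)}}(x)\big)^2\le16\,\ell^2\Lambda(x)^2/n\,.
\]
Let $\zeta=\lambda\bar B\Lambda(x)^2$. For every $\omega$, we have $\bar Bq_\omega(x)\ge2D$, and $q_\omega(x)\ge\Lambda(x)^2/16$ by \eqref{eq:comparable}. So the auxiliary utility is at most $-\beta-\zeta/32$ for every $\omega$. By \eqref{eq:slope} and \eqref{eq:kl}, the divergence of one answer, summed over the $n$ flips, is at most
\[
  \tfrac12e^{-\beta-\zeta/32}\lambda^2\bar B^2\cdot\frac{16\,\ell^2\Lambda(x)^2}{n}
  =8\zeta^2e^{-\zeta/32}\,\frac{e^{-\beta}\psi(x)}{n}\le5000\,\frac{e^{-\beta}\psi(x)}{n}\,.
\]
The answered queries have total weight at most $W$. By the chain rule and \eqref{eq:lsi},
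\[
  I(\omega;Z)\le2500\,e^{-\beta}W/n=n/400\,.
\]

Let $Q$ be the product of the marginal laws of $\omega$ and $Z$. A point $x$ can be within $\ell/2$ of $y$ only if $\|x-y_{-j}\|\le3\ell/2$, and then $\psi(x)=1/4$. The transcript has at most $4W+1$ such points. Fix one of them and let $x'=(x-y_{-j})/\ell$. If $\|x'-\omega\|\le1/2$, then at most $n/4$ coordinates have $x'_i\omega_i\le0$. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. Since $\beta\le(n+3)/25$, for large $n$ we get
\[
  Q(E)\le(4W+1)e^{-n/8}\le e^{-n/16}\,.
\]
The divergence of the joint law from $Q$ is $I(\omega;Z)$. So by \eqref{eq:dp}, $E$ has probability at most $16(n/400+\log2)/n$, which is at most $1/8$ for large $n$. This proves \eqref{eq:claim}.

It follows that $\Prob(W_j>W)\ge3/8$ for every $j$. Taking expectations in \eqref{eq:total} gives $T\ge JW/32$. Finally, $e^\beta\ge1/(4c_\nu)$, and $J$ is at least an absolute constant times $\log(\bar B/D)$. \qed

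\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Let the actions be a maximal $4/\sqrt{\bar B}$-separated subset $\cY$ of the unit sphere of $\R^k$. By a covering argument, $|\cY|\ge c_k'\bar B^{(k-1)/2}$ for some $c_k'>0$. For a hidden $y\in\cY$, define
\[
  u_y(\phi)=-\beta-\bar B(1-\langle y,\phi\rangle)/2\,.
\]
Then $\mu_+=-\beta$ and $B\le\bar B$. Every policy has $\|\phi\|\le1$, and so $u_y(\phi)\le-\beta-\bar B\|\phi-y\|^2/4$. This has two consequences. A policy has regret at most $1/2$ for at most one $y$. Moreover, $\sum_yh(u_y(\phi))\le C_ke^{-\beta}$ for a constant $C_k$, since the points $\sqrt{\bar B}(y-\phi)/2$ are $2$-separated in $\R^k$.

Fix the learner's internal randomness, and consider its queries and output when every answer is a rejection. It can succeed only if one of these queries is accepted or this output is good for $y$. For uniform $y$, the success probability is therefore at most $(C_ke^{-\beta}T+1)/|\cY|$. Choose $B_k$ so that $|\cY|\ge4$. Then $T\ge e^\beta|\cY|/(4C_k)$, and $e^\beta\ge1/(4c_{\max})$. \qed

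\subsection{Proof of Theorem~\ref{thm:lower}(d)}

Take $S$ equally likely contexts and actions $\{0,1\}$, with $\pi_0(1\mid x)=1/M$. All policies are unclipped, and $\Pi$ is the hull of the $2^S$ deterministic ones. Let $\Delta=\frac18\min\{1,\sqrt{MS/N}\}$ and $\omega\in\{0,1\}^S$. Action $0$ pays $1/2$. Action $1$ pays a Bernoulli reward with mean $1/2+\Delta(2\omega_x-1)$ in context $x$. The regret of $\pi$ is $\frac\Delta S\sum_x|\pi(1\mid x)-\omega_x|$.

Given the logged data, the law of the interaction does not depend on $\omega$. So flipping one bit gives divergence at most $16\Delta^2N/(MS)\le1/4$. By \eqref{eq:assouad}, for some $\omega$, the regret exceeds $\Delta/8$ with probability at least $1/7$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound is Theorem~\ref{thm:main}(a) with $\Gamma\le d$. For the lower bound, choose $0\le\beta'\le\beta$ with $h'(\beta')=\gamma$ and $h'(\beta)=\gamma_0$.

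Apply Theorem~\ref{thm:lower}(a) to the interval $[\beta',\beta'+\bar\rho]$. These problems have $c_{\max}=c_\nu=\gamma$ and $\rho=B=\bar\rho$, and they give the first term.

Next apply Theorem~\ref{thm:lower}(b) with $D=1+\beta-\beta'$. By \eqref{eq:slope}, we have $\beta\le d/25$ and $D\le3+\log(\gamma/\gamma_0)$. Hence $\bar B\ge128D$ and $\bar B/D\ge\sqrt{\bar B}$. These problems have $c_\nu=\gamma_0$. Their utility interval contains $-\beta'$, so $c_{\max}\ge\gamma$. They give the second term. \qed

\end{document}
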